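# ASYMPTOTICS OF MAXIMUM LIKELIHOOD ESTIMATES FOR THE ORNSTEIN–UHLENBECK PRIOR: A PROOF FROM ONE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives a simpler proof of the limit formulae of Karvonen, Tronarp, and Särkkä for the maximum likelihood estimates in an Ornstein–Uhlenbeck model with a fixed initial value. The data are equispaced evaluations of a Riemann integrable function of finite quadratic variation on $[0,1]$, and each formula is proved under its original non-degeneracy condition. One identity writes the residual sum of squares as a parabola whose rescaled coefficients converge by assumption. The limits of the magnitude estimate, the scale estimate, and their product are then read off from the vertex. The argument also handles two boundary cases that the original statements allow but their proofs do not treat.

***Index Terms*—** Gaussian process regression, Ornstein–Uhlenbeck process, maximum likelihood estimation, quadratic variation

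## 1. INTRODUCTION

When a Gaussian process is fitted to exact evaluations of a fixed function, the uncertainty it reports depends on the estimated kernel parameters. There are no true parameter values in this situation, so one asks which features of the function the estimates measure. This question has been studied for Sobolev kernels [4], the Brownian motion kernel [5], and the Gaussian kernel [8]. Results for data generated by an Ornstein–Uhlenbeck or autoregressive process are much older [9, 6].

For the Ornstein–Uhlenbeck prior, equispaced points, and a Riemann integrable function of finite quadratic variation, the question was answered by Karvonen, Tronarp, and Särkkä [3, Propositions 3.2 to 3.4]. Their proof, the only one we know, is elementary and consists of three calculations. A lemma finds the limits of sums of products of neighbouring evaluations. The magnitude estimate is then rearranged as a rational function of such sums, and the scale estimate is treated separately by an expansion with remainder terms.

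In this article one calculation, Lemma 3.1, replaces all three. We rewrite the least squares criterion *before* minimising it, in terms of the two sums whose convergence is assumed. No other sum has to be analysed. The main results are Propositions 3.2 to 3.4, which keep the numbering and the hypotheses of [3].

The ingredients are classical. Writing an autoregressive coefficient as $1-u/N$ is the parametrisation of Chan and Wei [1]. The linear term of our identity is the summation by parts formula used in [3, Lemma 3.1]. That formula is standard in unit root theory [7] and underlies the quadratic case of Föllmer's pathwise Itô formula [2]. Our contribution is the arrangement of the proof, which relies on no result from these works.

## 2. SETTING

Fix $f\colon[0,1]\to\mathbb{R}$. For $N\geq1$, put $h=1/N$ and $f_n=f(nh)$ for $n=0,\ldots,N$. All limits are taken as $N\to\infty$.

### 2.1. An Ornstein–Uhlenbeck model

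The prior for $f$ is the Gaussian process given by

$$\mathrm{d}X(t)=-\lambda X(t)\,\mathrm{d}t+\sqrt{2\lambda}\,\sigma\,\mathrm{d}W(t),\qquad X(0)=f(0),$$

with scale $\lambda$, magnitude $\sigma$, and a standard Wiener process $W$. On the grid it is a Markov chain whose transition law from $x$ is $\mathcal{N}(ax,q)$, where

$$a=\mathrm{e}^{-\lambda h},\qquad q=\sigma^2(1-a^2).\tag{1}$$

### 2.2. On the data-generating function

As in [3], we assume throughout that $f$ is Riemann integrable and that its *quadratic variation* $V^2(f)$ along these grids exists and is finite. Thus

$$I_N:=h\sum_{n=1}^N f_{n-1}^2\to I:=\int_0^1f(t)^2\,\mathrm{d}t,\qquad Q_N:=\sum_{n=1}^N(f_n-f_{n-1})^2\to V^2(f).$$

We abbreviate

$$D_N:=f(0)^2-f(1)^2+Q_N,\qquad D:=f(0)^2-f(1)^2+V^2(f),$$

so that $D_N\to D$.

## 3. ASYMPTOTICS OF MAXIMUM LIKELIHOOD ESTIMATES

We first define the estimates, then prove the three limit formulae, and finally comment on them.

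### 3.1. Maximum likelihood estimation

In the parameters (1), the negative log-likelihood is

$$\frac N2\log(2\pi q)+\frac{S(a)}{2q},\qquad\text{where}\quad S(a):=\sum_{n=1}^N(f_n-af_{n-1})^2.$$

To minimise it, one takes $a$ to be the minimiser $a_N$ of $S$ and $q=S_N/N$, where $S_N:=S(a_N)$. Inverting (1) gives

$$\lambda_{\mathrm{ML}}=-N\log a_N,\qquad \sigma^2_{\mathrm{ML}}=\frac{S_N}{N(1-a_N)(1+a_N)}.\tag{2}$$

These are the estimates in [3, Equations (5) and (6)]. As there, no sign constraint is imposed on them.

The formulae (2) presuppose that $a_N$ is unique (that is, $I_N>0$) and positive, and the second also needs $a_N\neq1$. Limits are understood along the $N$ for which the estimates are defined. When $I>0$, the proofs show that this excludes only finitely many $N$. Section 3.3 treats the excluded $N$ when $I=0$.

Let $L(a)=-\log(a)/(1-a)$ and $L(1)=1$, so that $L$ is continuous on $(0,\infty)$. By (2),

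$$\lambda_{\mathrm{ML}}\sigma^2_{\mathrm{ML}}=\frac{S_N\,L(a_N)}{1+a_N}.\tag{3}$$

We use (3) to define the product also at the removable singularity $a_N=1$.

### 3.2. Asymptotic analysis

**Lemma 3.1.** *Suppose that $I_N>0$ and let $u_N=D_N/(2I_N)$. Then*

$$a_N=1-hu_N\qquad\text{and}\qquad S_N=Q_N-hI_Nu_N^2.$$

*Proof.* For all real $a$, $x$, and $y$,

$$(y-ax)^2=a(y-x)^2+(1-a)(y^2-x^2)+(1-a)^2x^2.$$

Put $x=f_{n-1}$, $y=f_n$, and $a=1-hu$, and sum over $n$. The middle term telescopes, so

$$\begin{aligned}S(1-hu)&=(1-hu)Q_N+hu\big[f(1)^2-f(0)^2\big]+hu^2I_N\\&=Q_N+h\big(I_Nu^2-D_Nu\big).\end{aligned}\tag{4}$$

This parabola has its minimum at $u=u_N$, where its value is $Q_N-hI_Nu_N^2$. □

If $I>0$, then $u_N$ has a finite limit while $h\to0$. The lemma therefore gives

$$u_N\to\frac{D}{2I},\qquad a_N\to1,\qquad S_N\to V^2(f)\qquad\text{if } I>0.\tag{5}$$

In particular, $a_N>0$ for all large $N$, and if also $D\neq0$, then $a_N\neq1$ for all large $N$.

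**Proposition 3.2.** *Let $f$ be Riemann integrable with $V^2(f)<\infty$. If $D\neq0$, then*

$$\lim_{N\to\infty}\sigma^2_{\mathrm{ML}}=\frac{V^2(f)\,I}{D}=\frac{V^2(f)\int_0^1f(t)^2\,\mathrm{d}t}{f(0)^2-f(1)^2+V^2(f)}.$$

*Proof.* Since $N(1-a_N)=u_N$, equation (2) reads

$$\sigma^2_{\mathrm{ML}}=\frac{I_N}{D_N}\cdot\frac{2S_N}{1+a_N}.$$

The first factor tends to $I/D$. If $I>0$, the second tends to $V^2(f)$ by (5). If $I=0$, it suffices that the second is bounded, which holds because $a_N>0$ and $0\leq S_N\leq Q_N$. □

**Proposition 3.3.** *Let $f$ be Riemann integrable with $V^2(f)<\infty$. If $I>0$, then*

$$\lim_{N\to\infty}\lambda_{\mathrm{ML}}=\frac{D}{2I}=\frac{f(0)^2-f(1)^2+V^2(f)}{2\int_0^1f(t)^2\,\mathrm{d}t}.$$

*Proof.* By (2) and (5), $\lambda_{\mathrm{ML}}=u_NL(a_N)\to D/(2I)$. □

**Proposition 3.4.** *Let $f$ be Riemann integrable with $V^2(f)<\infty$. If $I>0$, then*

$$\lim_{N\to\infty}\lambda_{\mathrm{ML}}\sigma^2_{\mathrm{ML}}=\frac{V^2(f)}{2}.$$

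*Proof.* Insert (5) into (3). □

### 3.3. Interpretation of the results

The following comments are not used in the proofs.

**The two terms of the parabola.** The leading term $Q_N$ in (4) does not involve $u$, and a bounded drift changes the residual only by $\mathcal{O}(h)$. This is why, for $I>0$, the fitted noise intensity $2\lambda_{\mathrm{ML}}\sigma^2_{\mathrm{ML}}$ tends to the whole quadratic variation. The drift is determined by the term of order $h$: the limit of $\lambda_{\mathrm{ML}}$ is the minimiser of $Iu^2-Du$.

**Signs.** If $I$, $D$, and $V^2(f)$ are all positive, so are the limits of both estimates. For large $N$, the pair (2) then also maximises the likelihood under the constraints $\lambda>0$ and $\sigma>0$.

**The case $D=0$.** In [3], Proposition 3.4 is deduced from the other two propositions, a step that needs $D\neq0$. In (3) the factor $u_N$ has already cancelled, so $D=0$ needs no separate treatment.

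**The case $I=0$.** The proof of Proposition 3.2 in [3] replaces the ratio of $\sum f_{n-1}^2$ to $\sum f_{n-1}(f_{n-1}+f_n)$ by the limit $1/2$. The lemma used there justifies this only for $I>0$. Here the bound $S_N\leq Q_N$ covers $I=0$.

The conclusion also extends to those $N$ for which (2) is undefined. Let $I=0$ and $D\neq0$, and take $N$ so large that $D_N\neq0$. Since (4) is non-negative for all $u$, we have $I_N>0$, and hence $a_N\neq1$. So (2) can fail only because $a_N\leq0$. In that event the best non-negative value of $a$ is $0$, corresponding to $\lambda=\infty$. The associated magnitude estimate is the Riemann sum $hS(0)=h\sum_{n=1}^Nf_n^2$, which again tends to $0$.

## 4. EXAMPLES

Lemma 3.1 is exact, so it also gives the estimates for finite $N$. We apply it to a smooth function and to a step.

### 4.1. Differentiable function

Let $f(t)=\sin(\pi t)$ and $N\geq3$. Then $I_N=1/2$ and $D_N=Q_N=N(1-\cos\pi h)$. The lemma gives $a_N=\cos\pi h$ and $S_N=Q_N(1+a_N)/2$, so

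$$\lambda_{\mathrm{ML}}=-N\log\cos(\pi/N)\to0,\qquad\sigma^2_{\mathrm{ML}}=\tfrac12.$$

Here $D=V^2(f)=0$, and the product tends to zero as Proposition 3.4 asserts. The example also shows that, without the condition $D\neq0$, smoothness of $f$ does not force the magnitude estimate to vanish.

### 4.2. Discontinuous function

Let $f$ be the indicator function of $[0,\frac12)$ and let $N\geq4$ be even. Then $I_N=1/2$, $Q_N=1$, and $D_N=2$, so that $a_N=S_N=1-2h$. Hence

$$\lambda_{\mathrm{ML}}=-N\log(1-2/N)\to2,\qquad\sigma^2_{\mathrm{ML}}=\frac{1-2h}{4(1-h)}\to\frac14.$$

For the upward step $1-f$ we have instead $D_N=0$ and $a_N=S_N=1$. The fitted model is a standard Brownian motion, and (3) equals $1/2$, half of the quadratic variation.

## 5. CONCLUSIONS AND DISCUSSION

The three limit formulae of [3] follow, under their original hypotheses, from the single identity (4). Apart from the assumed convergence of $I_N$ and $Q_N$ and the arithmetic of limits, the only analytic fact used is that $\log(a)/(a-1)\to1$ as $a\to1$.

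The argument depends on the equispaced grid and the fixed initial value, which together reduce maximum likelihood estimation to least squares in one variable. With the stationary initial law $X(0)\sim\mathcal{N}(0,\sigma^2)$, the likelihood has an extra term that couples $a$ and $q$. That model, which is left open in [3], is not treated here.
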